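# Profile likelihood without identifiability in a mixture of proportional hazards models with categorical longitudinal responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard theory of the profile likelihood needs an identifiable parameter with invertible efficient information. We remove both requirements for finite mixtures of proportional hazards models with a common unspecified baseline hazard and categorical longitudinal responses. We assume a compact analytic parametrization, bounded covariates and a finite follow-up period with subjects at risk at its end. We prove an expansion of the profile likelihood that is uniform in the true parameter. Given a consistent estimator of the censoring law, it yields uniformly valid confidence sets and tests for the number of classes. In the joint model of Hirose and Liu, the confidence set for the covariate effect has radius $O_P(n^{-1/2})$ at every parameter value. Yet when one class is superfluous, a nonzero covariate effect generically has no regular estimator with finite asymptotic variance.

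**Keywords:** Efficient score; Joint model; Loss of identifiability; Mixture model; Profile likelihood; Singular information; Uniform inference.

## 1. Introduction

This paper develops the large sample theory of the profile likelihood at all parameter values of a latent class joint model of survival and categorical longitudinal data. Hirose and Liu (2018) studied such a model in response to the call of Hsieh, Tseng and Wang (2006) for a distribution theory and standard errors in joint models. Their theorem assumes an invertible efficient information matrix. In a mixture this fails when a class is empty or two classes coincide. Since the number of classes is rarely known, neither these points nor their neighbourhoods can be set aside.

We assume a fixed upper bound on the number of classes, a compact analytic parametrization, bounded covariates, and a finite follow-up period with subjects at risk at its end. Theorem 2.1 gives a quadratic expansion of the profile likelihood, uniformly in the true parameter, with no condition of identifiability, interiority or rank. The expansion has a deterministic term that is negligible in the regular theory. Theorem 2.2 approximates the null distribution of every profile likelihood ratio.

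Given a consistent estimator of the censoring law, Theorem 2.3 provides uniformly valid tests and confidence sets. At regular points these agree with the efficient Wald intervals, up to an arbitrarily small increase of the critical value.

In Section 3 we turn to the model of Hirose and Liu. Our confidence set for the covariate effect always has radius $O_P(n^{-1/2})$ (Theorem 3.1). A conventional standard error cannot do the same job. If one class is superfluous and the effect is nonzero, then for all but countably many values of the association parameter there is no regular estimator with finite asymptotic variance (Theorem 3.2).

The method has two ingredients. We apply the differentiation identity behind the "statistical generalized derivative" of Hirose and Liu to a likelihood ratio instead of a score. We then show that the $L_2$ norm of this ratio, after projection, controls all its derivatives uniformly in the true parameter. The second step uses finite generation of ideals of analytic germs, in the spirit of Françoise and Yomdin (1997).

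For the regular theory see Murphy and van der Vaart (2000) and, for joint models, Zeng and Cai (2005). Parametric likelihoods under loss of identifiability were analysed at a fixed true law by Dacunha-Castelle and Gassiat (1999), Liu and Shao (2003) and Watanabe (2009). The use of normalized likelihood ratios as generalized scores comes from this literature. Heinrich and Kahn (2018) showed how far uniform and pointwise behaviour can differ in mixtures. Recent work on nonstandard likelihood ratios includes Ekvall et al. (2026) and Tuvaandorj (2026).

The closest semiparametric result is that of Song, Kosorok and Fine (2009). They allow a parameter to be unidentified under the null hypothesis, but require nonsingular information for the tested parameter. Chen, Tamer and Torgovitsky (2011) treat sieve likelihood ratios under high-level conditions, and Lee (2024) constructs locally regular tests from orthogonal moment functions. We know of no earlier expansion of a nonparametric profile likelihood that holds uniformly through the singularities of a mixture.

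## 2. Mixture of proportional hazards models and generalized efficient score

Consider a subject with covariate $X\in\mathcal X\subset\mathbb R^q$, latent class $Z\in\{1,\dots,R\}$ and failure time $T^\circ$. Responses $Y=(Y_1,\dots,Y_M)$, each with finitely many values, are scheduled at times $0=t_0\le t_1<\dots<t_M<\tau$. The case $M=0$ is allowed. The model is
$$\Pr(Z=r,\,Y=y,\,T^\circ>t\mid X=x)=w_r(x,y;\theta)\exp\{-z_r(x;\theta)\Lambda(t)\}.$$
The finite dimensional parameter $\theta\in\Theta$ includes the mixture probabilities.

The censoring time $C\le\tau$ is independent of $(Z,Y,T^\circ)$ given $X$. Let $H$ be the law of $(X,C)$, let $Q$ be the law of $X$, and put $G(t|x)=\Pr(C\ge t\mid X=x)$. We observe $n$ independent copies of $T=\min(T^\circ,C)$ and $V=(X,Y^{\rm obs},\Delta)$. Here $\Delta=1\{T^\circ\le C\}$, and $Y^{\rm obs}$ consists of the responses with $t_m\le T$. The law of $(V,T)$ is denoted by $P_{\theta,\Lambda}$.

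For a partial history $y=(y_1,\dots,y_m)$, possibly empty, let $w_r(x,y;\theta)$ be the sum over its completions. For $v=(x,y,\Delta)$ define
$$p_\theta(v,s)=\sum_{r=1}^R w_r(x,y;\theta)\,z_r(x;\theta)^\Delta e^{-z_r(x;\theta)s},\qquad F_\theta(x,y,s)=p_\theta((x,y,0),s).$$
A prime denotes differentiation in $s$. The function $\mu_\theta=-(\log p_\theta)'$, evaluated at $(V,\Lambda(T))$, is the posterior mean of $z_Z$. Therefore
$$P_{\theta,\Lambda}(T\ge t,\,(Y_1,\dots,Y_m)=y\mid X=x)=G(t|x)F_\theta(x,y,\Lambda(t)),\qquad t_m\le t\le\tau, \tag{1}$$
$$P_{\theta,\Lambda}\big[1\{T\ge t\}\mu_\theta(V,\Lambda(T))\big]=\int G(t|x)\,p_\theta((x,\emptyset,1),\Lambda(t))\,dQ(x). \tag{2}$$

The log likelihood and the profile log likelihood are
$$\ell_n(\theta,\Lambda)=\sum_{i=1}^n\big[\Delta_i\log\Lambda\{T_i\}+\log p_\theta(V_i,\Lambda(T_i))\big],\qquad pl_n(\theta)=\max_\Lambda\ell_n(\theta,\Lambda).$$
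The maximum is over step functions with jumps at the observed failure times. It is attained because $p_\theta$ decays exponentially in $s$.

Let $\mathbb P_n$ be the empirical measure and $N_n(t)=\mathbb P_n[\Delta1\{T\le t\}]$. Differentiating in the jump sizes shows that any maximizer $\hat\Lambda_\theta$ solves the fixed point equation of the EM algorithm,
$$d\hat\Lambda_\theta=dN_n/\hat\xi_\theta,\qquad \hat\xi_\theta(t)=\mathbb P_n\big[1\{T\ge t\}\mu_\theta(V,\hat\Lambda_\theta(T))\big]. \tag{3}$$
We need neither uniqueness nor differentiability of this implicit function.

### 2.1 Generalized efficient score and expansion of the profile likelihood

**Assumptions:** The true values $(\theta_0,\Lambda_0,H)$ may depend on $n$, although the notation does not show it. We write $P$ for the true law and $\|\cdot\|_2$ for the norm of $L_2(P)$.

- **(R1)** $\mathcal X$ and $\Theta$ are compact. The functions $w_r$ and $z_r$ are real analytic in $(x,\theta)$ on a neighbourhood of $\mathcal X\times\Theta$. On $\mathcal X\times\Theta$ we have $z_r>0$ and $\sum_rw_r(x,y;\theta)>0$ for every $y$.
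- **(R2)** $\Lambda_0$ is continuous with $\Lambda_0(0)=0$. For a constant $K$ not depending on $n$,
$$\Lambda_0(\tau)\le K,\qquad \Lambda_0(\tau)-\Lambda_0(t_M)\ge1/K,\qquad G(\tau|x)\ge1/K.$$
- **(R3)** As $n\to\infty$, $Q$ converges weakly to a law with support $\mathcal X$.

A sequence of true laws satisfying (R2) and (R3) is called *admissible*. There is no condition on the sequence $\theta_0\in\Theta$, so a result that holds along all admissible sequences is uniform in $\theta_0$. In bounds, $c$ and $C$ denote positive constants that do not depend on $n$ or $\theta$. Probabilities are outer probabilities where necessary.

**The generalized efficient score:** Fix $x_0\in\mathcal X$ and let $\kappa_\theta(s)=-\log F_\theta(x_0,\emptyset,s)$. By (R1), $c\le\kappa_\theta'\le C$. Define
$$g_\theta=\kappa_\theta^{-1}\circ\kappa_{\theta_0},\qquad \rho_\theta(v,s)=\frac{p_\theta(v,g_\theta(s))\,g_\theta'(s)^\Delta}{p_{\theta_0}(v,s)}-1 .$$
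Thus $1+\rho_\theta(V,\Lambda(T))$ is the likelihood ratio of $P_{\theta,g_\theta\circ\Lambda}$ to $P_{\theta_0,\Lambda}$, for every continuous $\Lambda$. These two laws give the same survival curve at $x_0$.

We write $\|\rho_\theta\|$ for the supremum of $|\rho_\theta|$ over $v$ and $s\in[0,\bar s]$. The constant $\bar s$ is large enough to bound all cumulative hazards that occur below.

Let $\mu=\mu_{\theta_0}$ and let $\nu=-\mu'$ be the posterior variance of $z_Z$. When functions of $(v,s)$ are used as random variables, they are evaluated at $(V,\Lambda_0(T))$ unless we say otherwise. With $Ih(t)=\int_0^th\,d\Lambda_0$, the score operator for $\Lambda$ is
$$Bh=\Delta h(T)-\mu\,Ih(T).$$
We define the *generalized efficient score* $S_\theta$ and the number $b_\theta$ by
$$S_\theta=\rho_\theta+Bh_\theta,\qquad b_\theta=-\frac12\log\frac{g_\theta'(\Lambda_0(\tau))}{g_\theta'(0)},$$
where $h_\theta$ minimizes $\|\rho_\theta+Bh\|_2$ over $L_2(\Lambda_0)$.

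**The information operator:** Put
$$\xi(t)=P[1\{T\ge t\}\mu],\qquad u_\theta(t)=P[1\{T\ge t\}\rho_\theta'],$$
$$\sigma h(t)=\xi(t)h(t)-P[1\{T\ge t\}\,\nu\,Ih(T)].$$
By (2), $c\le\xi\le C$, and $N(t)=P[\Delta1\{T\le t\}]$ satisfies $dN=\xi\,d\Lambda_0$.

For every $\Lambda$, both $\rho_\theta$ and $Bh$, computed at $\Lambda$, have mean zero under $P_{\theta_0,\Lambda}$. Differentiating these two identities along $d\Lambda=(1+\epsilon k)d\Lambda_0$ gives
$$P[\rho_\theta Bk]=-\int k\,u_\theta\,d\Lambda_0,\qquad P[Bh\,Bk]=\int k\,\sigma h\,d\Lambda_0 . \tag{4}$$
This holds first for bounded $h,k$, and then on $L_2(\Lambda_0)$ by continuity.

The term with $\nu$ is absent from the information operator in Appendix 3 of Hirose and Liu (2018), where the posterior weights are held fixed during differentiation. We therefore do not use their formula for the efficient score.

**Main result: uniform expansion of the profile likelihood.**

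**Theorem 2.1.** *Suppose (R1). Along every admissible sequence the following hold.*

*(a) For large $n$ and all $\theta\in\Theta$, $\;c\|\rho_\theta\|\le\|S_\theta\|_2\le\|\rho_\theta\|$.*

*(b) For every $\eta_n\to0$, uniformly over $\{\theta:\|\rho_\theta\|\le\eta_n\}$,*
$$pl_n(\theta)-pl_n(\theta_0)=n\mathbb P_nS_\theta-\frac n2\|S_\theta\|_2^2+b_\theta+o_P\big(1+n\|S_\theta\|_2^2\big). \tag{5}$$

*(c) $\sup_\Theta pl_n-pl_n(\theta_0)=O_P(1)$. If $1\le a_n=o(n)$, then*
$$\sup\{\|\rho_\theta\|^2:\ pl_n(\theta)\ge pl_n(\theta_0)-a_n\}=O_P(a_n/n).$$

**Note.** The points $\theta$ in (b) may be far from $\theta_0$, and $b_\theta$ cannot be omitted. Take two equally likely classes with the same response law and no covariate effect. Let $z_1=z_2=1$ under $\theta_0$, and $z_1\ne z_2$ under $\theta$. Then $\rho_\theta=0$, so the two parameters generate the same family of distributions. But $g_\theta'$ is strictly increasing, and $pl_n(\theta)-pl_n(\theta_0)=b_\theta+o_P(1)$ with $b_\theta<0$. A parametric log likelihood would be equal at the two points.

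**Proof.** Part (a) is Lemma A.3(c) in Appendix 2. We use repeatedly that the derivatives of $\rho_\theta$ and the bounded variation norm of $h_\theta$ are $O(\|\rho_\theta\|)$, by Lemmas A.2 and A.3. Every replacement of $\mathbb P_n$ by $P$ is justified by Lemma A.4 in Appendix 3. All remainders are uniform in $\theta$.

*Step 1: comparison with the Kullback–Leibler divergence.* With probability tending to one, all the functions $\hat\xi_\theta$ in (3) are nonincreasing with values in $[c,C]$. Put
$$\tilde\Lambda=\int_0^\cdot\frac{dN_n}{\xi},\qquad\bar\Lambda_\theta=\int_0^\cdot\frac{dN}{\hat\xi_\theta},\qquad\tilde\ell=\ell_n(\theta_0,\tilde\Lambda).$$
The comparison function $\tilde\Lambda$ follows Murphy (1994). Integration by parts gives
$$\|\tilde\Lambda-\Lambda_0\|_\infty+\|\hat\Lambda_\theta-\bar\Lambda_\theta\|_\infty\le C\|N_n-N\|_\infty=O_P(n^{-1/2}).$$
Since $d\hat\Lambda_\theta/d\tilde\Lambda=\xi/\hat\xi_\theta=d\bar\Lambda_\theta/d\Lambda_0$, we obtain
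$$\frac{pl_n(\theta)-\tilde\ell}{n}=\mathbb P_n\Big[\Delta\log\frac{\xi}{\hat\xi_\theta}(T)+\log\frac{p_\theta(V,\hat\Lambda_\theta(T))}{p_{\theta_0}(V,\tilde\Lambda(T))}\Big]=-\mathrm{KL}(P,P_{\theta,\bar\Lambda_\theta})+O_P(n^{-1/2}). \tag{6}$$

*Step 2: change of variables.* Let $A$ be a step function with positive jumps, at most $C/n$, at the failure times. Taylor's formula gives
$$\log (g_\theta\circ A)\{T_i\}=\log A\{T_i\}+\log g_\theta'(A(T_i))-\tfrac12A\{T_i\}(\log g_\theta')'(A(T_i))+O(n^{-2}).$$
The third terms form a Riemann sum. Hence
$$\ell_n(\theta,g_\theta\circ A)=\ell_n(\theta_0,A)+n\mathbb P_n\log\{1+\rho_\theta(V,A(T))\}-\frac12\log\frac{g_\theta'(A(\tau))}{g_\theta'(0)}+O(n^{-1}). \tag{7}$$

*Step 3: localization.* Let $\|\rho_\theta\|\le\eta_n$. Taking $A=\tilde\Lambda$ in (7) gives $pl_n(\theta)-\tilde\ell\ge-Cn\eta_n-C$. By (6), Pinsker's inequality and Lemma A.3(d),
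$$\|\hat\Lambda_\theta-g_\theta\circ\Lambda_0\|_\infty=o_P(1). \tag{8}$$
In the formula for $\hat\xi_\theta$ we may therefore replace $\hat\Lambda_\theta$ by $g_\theta\circ\Lambda_0$, and $\mathbb P_n$ by $P_{\theta,g_\theta\circ\Lambda_0}$, with error $o_P(1)$. By (2) and $\|\rho_\theta\|\to0$, this gives
$$\hat\xi_\theta(t)\,g_\theta'(\Lambda_0(t))=\xi(t)+o_P(1)$$
uniformly in $t$. So the jumps of $g_\theta^{-1}\circ\hat\Lambda_\theta$ are $1+o_P(1)$ times those of $\tilde\Lambda$.

Choose $\epsilon_n\to0$ sufficiently slowly, with $\epsilon_n/(\eta_n+n^{-1/2})\to\infty$. With probability tending to one, $pl_n(\theta)$ is then the maximum of (7) over $dA=(1+h)\,d\tilde\Lambda$ with $\|h\|_\infty\le\epsilon_n$. Here $h$ is a function on the failure times.

*Step 4: the quadratic term.* Write $\langle h,k\rangle_n=\int hk\,d\tilde\Lambda$, with norm $|h|_n$, and $\tilde Ih=\int_0^\cdot h\,d\tilde\Lambda$. Then $A=\tilde\Lambda+\tilde Ih$ and $\|\tilde Ih\|_\infty\le C|h|_n$. Let $\tilde\mu,\tilde\nu,\tilde\rho_\theta$ denote evaluation at $(V,\tilde\Lambda(T))$, and put
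$$e(t)=\xi(t)-\mathbb P_n[1\{T\ge t\}\tilde\mu],\qquad\sigma_nh(t)=\xi(t)h(t)-\mathbb P_n[1\{T\ge t\}\,\tilde\nu\,\tilde Ih(T)].$$
The operator $\sigma_n$ is symmetric, and $\|e\|_\infty=O_P(n^{-1/2})$. Taylor expansions yield, uniformly in $h$,
$$n^{-1}\{\ell_n(\theta_0,A)-\tilde\ell\}=\langle e,h\rangle_n-\tfrac12\langle h,\sigma_nh\rangle_n+O(\epsilon_n|h|_n^2),$$
$$\mathbb P_n\log\{1+\rho_\theta(V,A(T))\}=\mathbb P_n\tilde\rho_\theta-\tfrac12P\rho_\theta^2+\langle u_\theta,h\rangle_n+o_P(\|\rho_\theta\|^2+|h|_n^2).$$

By Lemma A.5, $\sigma_n\ge c$ with probability tending to one. The sum of the main terms is therefore maximized at $h=\sigma_n^{-1}(e+u_\theta)$. The definition of $\sigma_n$ shows that this $h$ has $\|h\|_\infty\le C\|e+u_\theta\|_\infty$, so it satisfies the constraint. Consequently
$$pl_n(\theta)-\tilde\ell=b_\theta+n\Big\{\mathbb P_n\tilde\rho_\theta-\tfrac12P\rho_\theta^2+\tfrac12\langle e+u_\theta,\sigma_n^{-1}(e+u_\theta)\rangle_n\Big\}+o_P(1+n\|\rho_\theta\|^2).$$

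By Lemma A.3(b), $\sigma_nh_\theta=\sigma h_\theta+o_P(\|\rho_\theta\|)=u_\theta+o_P(\|\rho_\theta\|)$ uniformly in $t$. Thus $|\sigma_n^{-1}u_\theta-h_\theta|_n=o_P(\|\rho_\theta\|)$. Also, by (4),
$$\langle u_\theta,h_\theta\rangle_n=\|Bh_\theta\|_2^2+o_P(\|\rho_\theta\|^2),\qquad P\rho_\theta^2-\|Bh_\theta\|_2^2=\|S_\theta\|_2^2 .$$
Subtract the expansion at $\theta_0$, where $\rho_\theta$, $u_\theta$ and $b_\theta$ vanish. This leaves
$$pl_n(\theta)-pl_n(\theta_0)=b_\theta+n\{\mathbb P_n\tilde\rho_\theta+\langle e,h_\theta\rangle_n\}-\frac n2\|S_\theta\|_2^2+o_P(1+n\|\rho_\theta\|^2).$$

*Step 5: the linear term.* The expression in braces is $\mathbb P_n\varphi(\tilde\Lambda)$, where
$$\varphi(A)=\rho_\theta(V,A(T))+\Delta h_\theta(T)-\mu(V,A(T))\int_0^Th_\theta\,dA,\qquad\varphi(\Lambda_0)=S_\theta .$$
The difference $\varphi(\tilde\Lambda)-S_\theta$ has supremum norm $O_P(n^{-1/2}\|\rho_\theta\|)$. By Lemma A.4,
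$$(\mathbb P_n-P)\{\varphi(\tilde\Lambda)-S_\theta\}=o_P(n^{-1/2}\|\rho_\theta\|).$$
Put $W=\tilde\Lambda-\Lambda_0$. Up to an error $O(\|\rho_\theta\|\|W\|_\infty^2)$, the mean $P\{\varphi(\tilde\Lambda)-S_\theta\}$ equals
$$P\Big[\rho_\theta'W(T)+\nu\,Ih_\theta(T)W(T)-\mu\int_0^Th_\theta\,dW\Big]=\int(u_\theta-\sigma h_\theta)\,dW=0 .$$
Together with (a), this proves (b).

*Step 6: proof of (c).* Suppose $pl_n(\theta)\ge pl_n(\theta_0)-a_n$. Since $pl_n(\theta_0)\ge\tilde\ell$, equation (6) and Lemma A.3(d) give $\|\rho_\theta\|=o_P(1)$. So (5) applies. In it, $b_\theta$ is bounded and $n\mathbb P_nS_\theta=O_P(\sqrt n\|S_\theta\|_2)$ uniformly. Both assertions follow. ∎

### 2.2 Likelihood ratio tests and confidence sets

For a nonempty set $\Theta_1\subset\Theta$, which may depend on $n$, let
$$LR_n(\Theta_1)=2\Big\{\sup_\Theta pl_n-\sup_{\Theta_1}pl_n\Big\}.$$
Its *Gaussian counterpart* is obtained by replacing $pl_n(\theta)$ with
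$$\sqrt n\,\mathbb G(S_\theta)-\frac n2\|S_\theta\|_2^2+b_\theta,$$
where $\mathbb G$ is a separable isonormal process on $L_2(P)$.

Let $\operatorname{dist}(H,H^*)$ be the supremum of $|Hf-H^*f|$ over functions $f(x,t)$ that are 1-Lipschitz in $x$ and have bounded variation norm at most 1 in $t$. This norm includes the supremum norm.

**Theorem 2.2.** *Suppose (R1). Let $P$ be an admissible sequence with $\theta_0\in\Theta_1$.*

*(a) $LR_n(\Theta_1)$ is tight, and the Prokhorov distance between its law and that of its Gaussian counterpart tends to zero.*

*(b) Let $P^*$ be an admissible sequence with parameters $(\theta_0,\Lambda^*,H^*)$, where $\|\Lambda^*-\Lambda_0\|_\infty+\operatorname{dist}(H,H^*)\to0$. Then the Prokhorov distance between the laws of $LR_n(\Theta_1)$ under $P$ and $P^*$ tends to zero.*

**Proof.** (a) Tightness follows from Theorem 2.1(c). The same result allows us to restrict both suprema to $\Theta(a)=\{\theta:\sqrt n\|\rho_\theta\|\le a\}$, outside an event whose probability is small for large $a$. This is also true of the Gaussian counterpart, because $\sup_\theta|\mathbb G(S_\theta)|/\|S_\theta\|_2=O_P(1)$ by Lemma A.4.

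By Lemma A.2, the sets $\Theta(a)$ and $\Theta(a)\cap\Theta_1$ have $\eta$-nets, of cardinality bounded in $n$, for the distance
$$|\theta-\bar\theta|+\sqrt n\|\rho_\theta-\rho_{\bar\theta}\|+\sqrt n\|\rho'_\theta-\rho'_{\bar\theta}\| .$$
The proof of Lemma A.3(b), applied to $\rho_\theta-\rho_{\bar\theta}$, shows that this distance bounds $\sqrt n\|S_\theta-S_{\bar\theta}\|_\infty$ up to a constant. It also bounds $|b_\theta-b_{\bar\theta}|$ up to a constant.

By (5) and Lemma A.4, passing to the nets changes both statistics by an amount that tends to zero in probability as $n\to\infty$ and then $\eta\to0$. On the nets we apply the Lindeberg central limit theorem, along subsequences on which the covariances and the numbers $b_\theta$ converge. This proves (a).

(b) The functions $\rho_\theta$, and hence the nets, do not depend on $(\Lambda_0,H)$. Clearly $b^*_\theta-b_\theta\to0$ uniformly. It remains to compare the covariances.

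For a tame function $\varphi$ in the sense of Appendix 3, we have $P\varphi=Hf$ with
$$f(x,t)=\sum_y\varphi(x,y,0,t)F_{\theta_0}(x,y,\Lambda_0(t))-\int_0^t\sum_y\varphi(x,y,1,t')\,d_{t'}F_{\theta_0}(x,y,\Lambda_0(t')).$$
The sums run over histories up to time $t$ and $t'$, respectively. This $f$ is Lipschitz in $x$ and of bounded variation in $t$. By integration by parts, replacing $\Lambda_0$ with $\Lambda^*$ changes it by $o(1)$. Thus $P^*\varphi-P\varphi\to0$ uniformly over tame classes.

It follows that $\sigma^*h_\theta-u^*_\theta=o(\|\rho_\theta\|)$ uniformly in $t$. By (4) and Lemma A.3(a), $h^*_\theta-h_\theta=o(\|\rho_\theta\|)$ in $L_2(\Lambda^*)$. Hence $S^*_\theta-S_\theta=o(\|\rho_\theta\|)$ in $L_2(P^*)$. The products $nS_\theta S_{\bar\theta}$ are tame on $\Theta(a)$, so
$$nP^*S^*_\theta S^*_{\bar\theta}-nPS_\theta S_{\bar\theta}\to0$$
uniformly there. ∎

**Calibration:** We need one more assumption.

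- **(R4)** An estimator $\hat H$, a law on $\mathcal X\times[0,\tau]$, satisfies $\operatorname{dist}(\hat H,H)=o_P(1)$. With probability tending to one, its conditional probability of $\{C=\tau\}$ given $X$ is bounded below by a positive constant.

If censoring is independent of $X$, we can take the product of the empirical law of $X$ and the Kaplan–Meier estimator of the censoring law. If $\mathcal X$ is finite, we can stratify on $X$.

Fix $\alpha\in(0,1)$ and any $\varepsilon>0$. For each $\theta$, generate samples of size $n$ from the model with parameter $\theta$, the linear interpolation of $\hat\Lambda_\theta$, and $\hat H$. Let $\hat c(\theta,\Theta_1)$ be the $(1-\alpha)$-quantile of $LR_n(\Theta_1)$ under this law. Put
$$\hat\Theta=\{\theta:pl_n(\theta)\ge\sup_\Theta pl_n-\log n\}.$$
We *accept* $\Theta_1$ if
$$LR_n(\Theta_1)\le\hat c(\theta,\Theta_1)+\varepsilon\quad\text{for some }\theta\in\Theta_1\cap\hat\Theta .$$
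Maximizing over a preliminary confidence set is due to Berger and Boos (1994). The constant $\varepsilon$ plays the same role as in Andrews and Shi (2013). For a real parameter $\psi(\theta)$, let $\mathcal C_n$ be the set of values $a$ for which $\{\theta:\psi(\theta)=a\}$ is accepted.

**Theorem 2.3.** *Suppose (R1), and consider an admissible sequence satisfying (R4).*

*(a) If $\theta_0\in\Theta_1$, then $\liminf_nP(\Theta_1\text{ is accepted})\ge1-\alpha$. In particular, $\liminf_nP(\psi(\theta_0)\in\mathcal C_n)\ge1-\alpha$.*

*(b) There is a random variable $A_n=O_P(1)$ such that $\mathcal C_n\subset\{\psi(\theta):\sqrt n\|\rho_\theta\|\le A_n\}$.*

*(c) Let $P$ be fixed. Suppose $\theta_0$ is identifiable and interior to $\Theta$, with invertible efficient information $\tilde I_0$. Let $\psi$ be the first coordinate and let $\hat\theta$ maximize $pl_n$. Then $\mathcal C_n$ is within Hausdorff distance $o_P(n^{-1/2})$ of the interval*
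$$\psi(\hat\theta)\pm\big\{(\chi^2_{1,1-\alpha}+\varepsilon)(\tilde I_0^{-1})_{11}/n\big\}^{1/2}.$$

**Note.** Let $\Theta_1$ be the set of parameters with at most $R_0<R$ classes. Then (a) gives a uniformly valid test for the number of classes.

The order in (b) cannot be improved. If $\sqrt n\|\rho_\theta\|\le a$, the likelihood ratio of $P^n_{\theta,g_\theta\circ\Lambda_0}$ to $P^n$ has second moment at most $e^{a^2}$. By the Cauchy–Schwarz inequality, any confidence set with the coverage property in (a) then contains $\psi(\theta)$ with $P$-probability at least $(1-\alpha)^2e^{-a^2}-o(1)$.

**Proof.** By (3) and (R4), with probability tending to one all the simulation laws lie in a deterministic set $\mathcal P_n$ from which every selection is an admissible sequence.

(a) By Theorem 2.1(c), $\theta_0\in\hat\Theta$ with probability tending to one. By (8) and Theorem 2.2(b), there are constants $\eta_n\to0$ such that, with probability tending to one, the law simulated at $\theta_0$ is within Prokhorov distance $\eta_n$ of the true law of $LR_n(\Theta_1)$. On this event, $\hat c(\theta_0,\Theta_1)+\eta_n$ is at least the true $(1-\alpha-\eta_n)$-quantile. Since $\eta_n<\varepsilon$ eventually, (a) follows.

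(b) If $\theta\in\Theta_1$, then $\hat c(\theta,\Theta_1)\le\hat c(\theta,\{\theta\})$. The latter quantiles are bounded over $\mathcal P_n$ for large $n$, since otherwise some selection would contradict Theorem 2.1(c). So each point of $\mathcal C_n$ is $\psi(\theta)$ for some $\theta$ with $pl_n(\theta)\ge pl_n(\theta_0)-C$. Now apply Theorem 2.1(c).

(c) The derivative of $\rho_\theta$ at $\theta_0$ is the score for $\theta$ plus a score for $\Lambda$. Hence
$$S_\theta=\tilde\ell_0^{\,T}(\theta-\theta_0)+O(|\theta-\theta_0|^2),$$
where $\tilde\ell_0$ is the efficient score. Invertibility of $\tilde I_0$ makes the derivative of $\theta\mapsto\rho_\theta$ injective. With identifiability and compactness, this gives $\|\rho_\theta\|\ge c|\theta-\theta_0|$ on $\Theta$. By continuity, the bound persists when the true parameter is moved slightly.

Now take any admissible sequence whose true parameters tend to $\theta_0$. By Theorem 2.1(a), its efficient information matrices are uniformly nonsingular. By Theorem 2.1(c), only an $O_P(n^{-1/2})$ neighbourhood of the true parameter matters, and there $b_\theta=o_P(1)$. Thus (5) is the usual quadratic expansion, and the likelihood ratio for the true value of $\psi$ tends to $\chi^2_1$.

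Theorem 2.1(c) also shows that $\hat\Theta$ shrinks to $\theta_0$. All the critical values $\hat c$ used in $\mathcal C_n$ therefore converge uniformly in probability to $\chi^2_{1,1-\alpha}$. Moreover $\Theta_1$ meets $\hat\Theta$ whenever $LR_n(\Theta_1)<2\log n$. Inverting the quadratic expansion under $P$ gives the interval. ∎

## 3. The joint mixture model for ordinal responses and survival

We apply the results to the model of Preedalikit et al. (2016) and Hirose and Liu (2018).

**Ordinal responses:** There are $J\ge1$ items with $L\ge2$ categories at each of $M\ge1$ visits. Class $r$ has probability $\pi_r$ and effect $\vartheta_r$. Given the class, the responses are independent and follow the stereotype model
$$\Pr(Y_{jm}=l\mid Z=r)\propto\exp\{a_l+\phi_l(\beta_j+\vartheta_r)\},\qquad a_1=\beta_1=0 .$$

**Proportional hazards:** The covariate is scalar, and $\mathcal X$ is compact with at least two points. We take
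$$z_r(x;\theta)=\exp(\gamma\vartheta_r+\delta x).$$
The association $\gamma$ and the covariate effect $\delta$ have true values $\gamma_0$ and $\delta_0$.

**Checking conditions:** The parameters $a_l,\beta_j,\gamma,\delta$ range over compact intervals, and $\pi$ ranges over the closed simplex. Further,
$$0=\phi_1\le\dots\le\phi_L=1,\qquad 0=\vartheta_1\le\dots\le\vartheta_R\le\bar\vartheta .$$
The response probabilities and the $z_r$ are positive and analytic, so (R1) holds. Empty classes, coinciding classes and tied scores $\phi_l$ are all allowed.

### 3.1 Root-$n$ inference for the regression parameters

**Theorem 3.1.** *Along every admissible sequence, any maximum likelihood estimator satisfies $\hat\delta-\delta_0=O_P(n^{-1/2})$. Under (R4), the set $\mathcal C_n$ for $\delta$ has asymptotic coverage at least $1-\alpha$ and lies within $O_P(n^{-1/2})$ of $\delta_0$.*

*The same conclusions hold for $\gamma$ if $|\gamma_0|$, $|\delta_0|$ and the true variance of $\vartheta_Z$ are bounded away from zero.*

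**Proof.** Put $\epsilon=\|\rho_\theta\|$. By Theorems 2.1(c) and 2.3, it is enough to show that $\delta-\delta_0$, respectively $\gamma-\gamma_0$, is $O(\epsilon)$. We may assume that $\epsilon$ is small. By Lemma A.2, each $s$-derivative of
$$D_\theta(x,y,s)=F_\theta(x,y,g_\theta(s))-F_{\theta_0}(x,y,s) \tag{9}$$
is $O(\epsilon)$.

We first use a quantitative form of the identification idea of Elbers and Ridder (1982). Take $x_1\ne x_0$ in $\mathcal X$, and put $\lambda=e^{\delta(x_1-x_0)}$ and $\lambda_0=e^{\delta_0(x_1-x_0)}$. By the definition of $g_\theta$,
$$D_\theta(x_1,\emptyset,s)=F_\theta(x_0,\emptyset,\lambda g_\theta(s))-F_\theta(x_0,\emptyset,g_\theta(\lambda_0s)).$$
This is $\lambda g_\theta(s)-g_\theta(\lambda_0s)$ times a smooth factor bounded away from zero. Differentiating at zero gives
$$(\lambda-\lambda_0^j)\,g_\theta^{(j)}(0)=O(\epsilon),\qquad j=1,\dots,2R .$$
The case $j=1$ shows that $\delta-\delta_0=O(\epsilon)$.

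Under the additional assumptions we also get $g_\theta^{(j)}(0)=O(\epsilon)$ for $2\le j\le 2R$. Let $\Gamma_l$ be the measure that, for each $r$, puts mass $\Pr_\theta(Z=r,Y_{11}=l)$ at $\log\{g_\theta'(0)z_r(x_0;\theta)\}$. Let $\Gamma_l^0$ be the same measure at $\theta_0$. Sum (9) at $x_0$ over the complete histories with $y_{11}=l$, and differentiate at zero. This gives
$$\int e^{ju}\,d(\Gamma_l-\Gamma_l^0)(u)=O(\epsilon),\qquad 0\le j<2R .$$

The two measures have at most $2R$ atoms together. As in Wu and Yang (2020), interpolate a smooth function $f$ at these atoms by a polynomial in $e^u$. Newton's formula bounds the coefficients by a multiple of the $C^{2R}$ norm of $f$. Thus $\int f\,d(\Gamma_l-\Gamma^0_l)=O(\epsilon)$ whenever this norm is bounded.

The variance of the normalized measure $\Gamma_1^0$ is bounded below. The same then holds for $\Gamma_1$, so $|\gamma|$ is bounded below. The stereotype model gives
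$$d\Gamma_L=e^{\omega+u/\gamma}\,d\Gamma_1,\qquad d\Gamma_L^0=e^{\omega_0+u/\gamma_0}\,d\Gamma_1^0,$$
with bounded constants $\omega,\omega_0$. Take $f=(1,u)$ for $l=L$, and $f=(1,u)e^{\omega+u/\gamma}$ for $l=1$. We obtain
$$\int(1,u)\{e^{\omega+u/\gamma}-e^{\omega_0+u/\gamma_0}\}\,d\Gamma_1^0(u)=O(\epsilon).$$
Let $\zeta=(\omega-\omega_0,\,1/\gamma-1/\gamma_0)$. By the mean value theorem and the variance bound, the inner product of the left side with $\zeta$ is at least $c|\zeta|^2$. Hence $\zeta=O(\epsilon)$, and $\gamma-\gamma_0=O(\epsilon)$. ∎

### 3.2 Nonexistence of a regular estimator

The total score of a complete history $y$ is $\sum_{j,m}\phi_{y_{jm}}$. We call $\gamma_0\ne0$ *nonresonant* if no two distinct total scores, computed at the true $\phi$, differ by an integer multiple of $\gamma_0$. This excludes only countably many values.

**Theorem 3.2.** *Let $R\ge2$ and fix a true law satisfying (R2) and (R3), with $\pi_R=0$ and $\vartheta_{R-1}<\bar\vartheta$. Suppose that $\gamma_0$ is nonresonant and that $\delta_0\ne0$ is interior to its range. Then there is no estimator $\check\delta_n$ for which $\sqrt n(\check\delta_n-\delta_n)$ converges to one and the same law of finite variance along all admissible sequences contiguous to $P^n$. Here $\delta_n$ is the covariate effect along the sequence.*

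**Note.** In particular, no statistic $(\check\delta_n-\delta)/s_n$ is uniformly asymptotically standard normal if $\sqrt n\,s_n$ converges under $P$ to a constant. Zero information was found by Hahn (1994) for hazard models with an unrestricted mixing distribution, and its link to regular estimation goes back to Chamberlain (1986). Here a single superfluous class is enough, despite the longitudinal data and despite Theorem 3.1.

**Proof.** *Step 1: a dense set of scores.* Generate the failure time by $T^\circ=\inf\{t:e^{\delta_0X}\Lambda_0(t)\ge U\}$. In a class with effect $\vartheta$, the variable $U$ is exponential with rate $e^{\gamma_0\vartheta}$. Fix $\bar u>\Lambda_0(\tau)\max_xe^{\delta_0x}$. The observation is a function of the full data $(X,C,Y,U\wedge\bar u)$. Let $\Sigma$ be the total score of $Y$.

Let $\mathcal L_\vartheta$ be the full data likelihood ratio of a single class with effect $\vartheta$ to the true mixture. It is a bounded function of $(\Sigma,U\wedge\bar u)$. We claim that these functions, for $\vartheta\in(\vartheta_{R-1},\bar\vartheta)$, span a dense subspace of $L_2(\Sigma,U\wedge\bar u)$.

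Suppose $f$ is orthogonal to all of them. Then $\sum_kc_ke^{k\vartheta}E_k(e^{\gamma_0\vartheta})=0$, where $k$ runs over the total scores, $c_k>0$, and
$$E_k(z)=\int_0^{\bar u}f(k,u)ze^{-zu}\,du+f(k,\bar u)e^{-z\bar u}.$$
Each $E_k$ is entire, so the identity holds for all complex $\vartheta$. Adding $2\pi ij/\gamma_0$ to $\vartheta$ multiplies the $k$th term by $(e^{2\pi ik/\gamma_0})^j$. These bases are distinct by nonresonance. The Vandermonde determinant shows that every $E_k$ vanishes, and uniqueness of Laplace transforms gives $f=0$. This proves the claim. Consequently the functions $\mathcal L_\vartheta-1$ span a dense subspace of the mean zero functions of $(\Sigma,U\wedge\bar u)$.

*Step 2: the information for $\delta$ is zero.* Consider the square integrable, mean zero variable
$$\int_0^{\bar u}(1+\log u)\,d\big[1\{U\le u\}-e^{\gamma_0\vartheta_Z}(U\wedge u)\big].$$
Its conditional expectation given the full data depends only on $(\Sigma,U\wedge\bar u)$. Conditioning on the class and the observation stops this martingale integral at $e^{\delta_0X}\Lambda_0(T)$. So its conditional expectation given the observation alone is
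$$\delta_0\dot\ell_\delta+B(1+\log\Lambda_0),$$
where $\dot\ell_\delta=X\{\Delta-\mu\Lambda_0(T)\}$ is the score for $\delta$.

Now $1+\log\Lambda_0\in L_2(\Lambda_0)$, and conditional expectation is a contraction. By Step 1, $\dot\ell_\delta$ lies in the closed span of two kinds of nuisance scores:

- the scores $Bh$ with $h$ bounded;
- the scores $E(\mathcal L_\vartheta-1\mid V,T)$, obtained by setting $\vartheta_R=\vartheta$ and moving weight proportionally to class $R$.

*Step 3: conclusion.* Suppose the estimator exists. Take $s_0=\dot\ell_\delta$ and finitely many of these nuisance scores $s_1,\dots,s_k$. Along a subsequence,
$$\big(\sqrt n(\check\delta_n-\delta_0),\sqrt n\,\mathbb P_ns_0,\dots,\sqrt n\,\mathbb P_ns_k\big)$$
converges in law under $P$ to some $(\Xi,G_0,\dots,G_k)$.

Each $s_j$ is the score of a smooth submodel, which we evaluate at $a/\sqrt n$ with $a\ge0$. Le Cam's third lemma gives
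$$E\big[\Xi\exp(aG_j-\tfrac12a^2Ps_j^2)\big]=E\Xi+a1\{j=0\}.$$
Since $\Xi$ is square integrable, we may differentiate at $a=0+$. This gives $\operatorname{Cov}(\Xi,G_j)=1\{j=0\}$. Therefore
$$1\le\operatorname{Var}(\Xi)\,\Big\|s_0-\sum_{j\ge1}c_js_j\Big\|_2^2$$
for all real $c_j$. The variance does not depend on the chosen scores, so this contradicts Step 2. ∎

## 4. Discussion

At a regular point, inference about a scalar parameter reduces to finding one asymptotic variance. Theorem 3.2 shows that this reduction can fail for every estimator once the model has one class too many. The profile likelihood remains usable. The process $S_\theta$ replaces the efficient score, and the calibrated likelihood ratio keeps both its level and the root-$n$ rate for the covariate effect.

Our results concern the global maximum of the likelihood. They do not say that the EM algorithm finds it. The calibration requires simulation over $\Theta_1\cap\hat\Theta$ and may be conservative near singular points. We have not treated unbounded longitudinal responses, class-specific baseline hazards, or a number of classes that grows with $n$.

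## Appendix 1: Equivalence of norms on an analytic family

**Lemma A.1.** *Let $\mathcal B$ be a real Banach space and $|\cdot|$ a second, continuous norm on it. Let $\Phi$ be a real analytic map from an open subset of a Euclidean space into $\mathcal B$. On every compact subset of its domain, $\|\Phi(a)\|_{\mathcal B}\le C|\Phi(a)|$.*

**Proof.** Otherwise there are points $a_j\to a$ with $\|\Phi(a_j)\|_{\mathcal B}>j|\Phi(a_j)|$. The ring of real analytic germs at $a$ is Noetherian and local. Let $\mathfrak m$ be its maximal ideal. Let $\mathcal I$ be the ideal generated by the germs $\lambda\circ\Phi$, where $\lambda$ is a $|\cdot|$-continuous linear functional. Finitely many of these germs generate $\mathcal I$, so every element of $\mathcal I$ is $O(|\Phi|)$ near $a$.

Take any $\lambda\in\mathcal B^*$ and any integer $m$. The Taylor coefficients of $\Phi$ of order less than $m$ span a finite dimensional space. By the Hahn–Banach theorem, $\lambda$ agrees on this space with a $|\cdot|$-continuous functional. Hence $\lambda\circ\Phi\in\mathcal I+\mathfrak m^m$ for all $m$. Krull's intersection theorem gives $\lambda\circ\Phi\in\mathcal I$.

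The sequence $\Phi(a_j)/|\Phi(a_j)|$ is therefore weakly bounded in $\mathcal B$. By the uniform boundedness principle it is bounded, which is a contradiction. ∎

**Lemma A.2.** *Suppose (R1). The following hold uniformly in $\theta,\theta_0\in\Theta$.*

*(a) For each $j$, $\rho_\theta$ has an extension to $(x,s)\in\mathbb R^{q+1}$ whose derivatives of order at most $j$ are bounded by $C_j\|\rho_\theta\|$.*

*(b) Let $D_\theta$ be as in (9), and let $\mathcal J\subset[0,\bar s]$ be an interval of length at least $1/K$. Then*
$$\|\rho_\theta\|\le C\sup\{|D_\theta(x,y,s)|:x\in\mathcal X,\ y\text{ complete},\ s\in\mathcal J\}.$$

**Proof.** By the analytic implicit function theorem, $g_\theta(s)$ is analytic in $(\theta,\theta_0,s)$. For each $(y,\Delta)$, the function $\rho$ therefore has a bounded holomorphic extension to $\mathcal O_1\times\mathcal O_2$. Here $\mathcal O_1$ and $\mathcal O_2$ are small complex neighbourhoods of $\Theta^2$ and $\mathcal X\times[0,\bar s]$.

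Let $\mathcal B$ be the space of real functions of $(v,s)$ that, for each $(y,\Delta)$, are restrictions of bounded holomorphic functions on $\mathcal O_2$. With the quotient norm it is a Banach space, and $(\theta,\theta_0)\mapsto\rho_\theta$ is analytic into it. Apply Lemma A.1 with $\|\cdot\|$ as the second norm. It shows that $\rho_\theta$ has a holomorphic extension to $\mathcal O_2$ bounded by $C\|\rho_\theta\|$. Cauchy's estimates and a smooth cutoff give (a).

Suppose (b) fails along a sequence. By Montel's theorem, a subsequence of $p_{\theta_0}\rho_\theta/\|\rho_\theta\|$ converges, with its $s$-derivative, to a nonzero limit that is analytic in $s$. For $\Delta=0$ we have $p_{\theta_0}\rho_\theta=D_\theta$. So for $\Delta=0$ and complete $y$, the limit vanishes on an interval, and hence for all $s$. Its values at partial histories are sums of these values. Its values at $\Delta=1$ are minus their derivatives. The limit is therefore zero, a contradiction. ∎

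## Appendix 2: Lower bounds for the information

**Lemma A.3.** *Suppose (R1). Along an admissible sequence, for large $n$:*

*(a) $\|Bh\|_2^2\ge c\,P[\Delta h(T)^2]\ge c'\int h^2\,d\Lambda_0$.*

*(b) The minimizer $h_\theta$ exists. It has a version that satisfies $\sigma h_\theta=u_\theta$ everywhere on $[0,\tau]$ and has bounded variation norm at most $C\|\rho_\theta\|$.*

*(c) $c\|\rho_\theta\|\le\|S_\theta\|_2\le\|\rho_\theta\|$.*

*(d) Let $\theta$ and a continuous $\Lambda\le\bar s$ depend on $n$. If the total variation distance between $P_{\theta,\Lambda}$ and $P$ tends to zero, then $\|\rho_\theta\|\to0$ and $\|\Lambda-g_\theta\circ\Lambda_0\|_\infty\to0$.*

**Proof.** Let $y$ have length $m$ and let $t_m\le t\le\tau$. Put
$$f_{y,t}(x)=D_\theta(x,y,\Lambda_0(t))+F'_{\theta_0}(x,y,\Lambda_0(t))\,Ih(t).$$
By (1) and its derivative in $\Lambda$, the product $G(t|x)f_{y,t}(x)$ is the conditional expectation, given $X=x$, of
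$$(\rho_\theta+Bh)\,1\{T\ge t,\ (Y_1,\dots,Y_m)=y\}.$$
Hence
$$\int|f_{y,t}|\,dQ\le K\|\rho_\theta+Bh\|_2 . \tag{10}$$

(a) Take $\theta=\theta_0$ and $y=\emptyset$ in (10). Since $|F'_{\theta_0}|\ge c$, we get $\|Ih\|_\infty\le C\|Bh\|_2$. Now use $\Delta h(T)=Bh+\mu Ih(T)$ and $dN=\xi\,d\Lambda_0$.

(b) By (a), $B$ has closed range. So $h_\theta$ exists, and $\|Ih_\theta\|_\infty\le C\|\rho_\theta\|$. By (4), the normal equation is $\sigma h_\theta=u_\theta$ almost everywhere with respect to $\Lambda_0$. Choose the version
$$h_\theta(t)=\frac{u_\theta(t)+P[1\{T\ge t\}\,\nu\,Ih_\theta(T)]}{\xi(t)} .$$
Its bounded variation norm is at most $C(\|\rho_\theta\|+\|\rho'_\theta\|)$. Apply Lemma A.2(a).

(c) The upper bound holds because $S_\theta$ is a projection of $\rho_\theta$. Suppose that $\|S_\theta\|_2/\|\rho_\theta\|\to0$ along a subsequence, and take $h=h_\theta$ in (10).

The functions $f_{y,t}/\|\rho_\theta\|$ are uniformly Lipschitz in $x$. By (R3), the $Q$-mass of every ball of fixed radius centred in $\mathcal X$ is eventually bounded below. So these functions tend to zero uniformly in $(x,y,t)$.

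Since $D_\theta(x_0,\emptyset,\cdot)=0$, it follows that $\|Ih_\theta\|_\infty=o(\|\rho_\theta\|)$. Then $D_\theta=o(\|\rho_\theta\|)$ uniformly for $s\in[\Lambda_0(t_M),\Lambda_0(\tau)]$. This contradicts Lemma A.2(b).

(d) By (1) and the same Lipschitz argument,
$$F_\theta(x,y,\Lambda(t))-F_{\theta_0}(x,y,\Lambda_0(t))\to0$$
uniformly in $x$, $y$ and $t\in[t_m,\tau]$. Taking $(x,y)=(x_0,\emptyset)$ gives $\|\Lambda-g_\theta\circ\Lambda_0\|_\infty\to0$. Hence $D_\theta\to0$ uniformly on $[\Lambda_0(t_M),\Lambda_0(\tau)]$, and Lemma A.2(b) gives $\|\rho_\theta\|\to0$. ∎

## Appendix 3: Empirical process bounds and the sample information operator

We call a class of functions of $(v,t)$ *tame* if its members are sums of a bounded number of products $f(v,A(t))\,\beta(t)$ with the following properties, all bounds being fixed:

- $f$ has an extension to $(x,s)\in\mathbb R^{q+1}$ with bounded derivatives of orders $0$ to $q+1$;
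- $A$ is nondecreasing with values in $[0,\bar s]$;
- $\beta$ is bounded in bounded variation norm.

By Lemmas A.2 and A.3, the functions $\rho_\theta$, $\rho_\theta'$, $S_\theta$ and $\varphi(A)$ form tame classes after division by $\|\rho_\theta\|$. If $\rho_\theta=0$, they all vanish.

**Lemma A.4.** *For a tame class, every law $P$ and every $\eta>0$,*
$$E\sup_{\|\varphi\|_\infty\le\eta}\big|\sqrt n(\mathbb P_n-P)\varphi\big|\le C\sqrt\eta .$$
*The same bound holds for $\mathbb G$.*

**Proof.** The class is uniformly bounded, so we may assume that $\eta$ is bounded. The functions $f$ have $\epsilon$-entropy at most $C/\epsilon$ in the supremum norm. Bounded monotone functions have $L_2(P)$ bracketing entropy at most $C/\epsilon$, for every $P$. These are Theorems 2.7.1 and 2.7.5 of van der Vaart and Wellner (1996).

Since $f$ is Lipschitz in $s$ and $\beta$ is a difference of monotone functions, the class has bracketing entropy at most $C/\epsilon$. The bracketing maximal inequality (their Theorem 2.14.2) bounds the expectation by $C\int_0^\eta\epsilon^{-1/2}d\epsilon$. Dudley's inequality gives the same bound for $\mathbb G$. ∎

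**Lemma A.5.** *Suppose (R1). Along an admissible sequence, with probability tending to one, $\langle h,\sigma_nh\rangle_n\ge c|h|_n^2$ for all $h$.*

**Proof.** Given $h$, let $k(a)=h(T_i)$ for $a\in(N_n(T_i-),N_n(T_i)]$, and let $k(a)=0$ for $a>N_n(\tau)$. Put $\bar k(a)=\int_0^ak$ and $\bar h=k\circ N$. Normalize $h$ so that
$$\mathbb P_n[\Delta h(T)^2]=\int k^2=1 .$$
Then $P[\Delta\bar h(T)^2]\le1$, and
$$\tilde Ih=\int_0^\cdot\xi^{-1}d(\bar k\circ N_n),\qquad I\bar h=\int_0^\cdot\xi^{-1}d(\bar k\circ N).$$
Integration by parts and the Cauchy–Schwarz inequality give
$$\|\tilde Ih-I\bar h\|_\infty\le C\|N_n-N\|_\infty^{1/2}.$$
Both functions have bounded total variation. By Lemma A.4 and (4), uniformly in $h$,
$$\langle h,\sigma_nh\rangle_n=1-\mathbb P_n[\tilde\nu\,\tilde Ih(T)^2]=1-P[\Delta\bar h(T)^2]+\|B\bar h\|_2^2+o_P(1).$$
By Lemma A.3(a), the right side is at least $\min(c,1)-o_P(1)$. Finally $|h|_n^2\le C$, because $\xi$ is bounded below. ∎
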